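# How Well Can Smoothed ECE Be Estimated? An Analysis via Logit Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding noise of size $\sigma$ to a classifier's logit turns the expected calibration error (ECE) into a continuous quantity, the logit-smoothed ECE (LS-ECE), which can be estimated from $n$ samples with error $O(1/\sqrt{n\sigma})$. We ask how much of this error is necessary. We first show that the minimax error for LS-ECE has order $1/\sqrt{n\sigma\log(e/\sigma)}$, so a better estimator gains only a logarithmic factor. We then determine the optimal rate over *all* randomized perturbations of the logit of size $\sigma$. This rate can be polynomially faster, and it is attained by rounding the logit at random before adding uniform noise. In particular, error $O(1/\sqrt n)$ is achievable exactly when $\sigma\gtrsim n^{-1/4}$, whereas additive Gaussian noise requires $\sigma\gtrsim1$.

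## 1 Introduction

ECE is the standard measure of miscalibration, but it is discontinuous in the predictor and has no distribution-free estimation rate. Chidambaram, Lee, McSwiggen and Rezchikov (2024) address both problems by measuring the ECE of a slightly randomized predictor. They add independent noise $\xi=\sigma R$ to the logit, where $R$ has a bounded density. They show that the plug-in estimator of the resulting LS-ECE has error $O(1/\sqrt{n\sigma})$.

Their bound suggests that staying close to the original predictor costs a factor $\sigma^{-1/2}$ in accuracy. We study two questions about this cost:

- Can it be reduced by a better estimator, or by a better law for $R$?
- Can it be reduced by a perturbation of the same size that is not additive?

### 1.1 Summary of Main Contributions

We work with the sigmoid link and write $L=\log(e/\sigma)$.

1. In Section 3, we introduce *rounded* logit smoothing. Like LS-ECE, the resulting metric is continuous in the predictor and tends to ECE as $\sigma\to0$. In Section 4, we construct an estimator that applies to both metrics.

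2. In Section 5.2, we show that the minimax error for LS-ECE has order
$$\min\{1,(n\sigma L)^{-1/2}\}.$$
This holds for all $n$ and $\sigma$ if $R$ has an exponential moment. It holds for every bounded noise density if $n$ is at most polynomial in $1/\sigma$.

3. In Section 5.3, we show that the best minimax error among all smoothings of size $\sigma$ has order
$$\psi(n,\sigma)=\frac1{\sqrt n}+\min\left\{1,\ \frac1{\sqrt{n\sigma L}},\ \frac{\log(2+n\sigma^3L)}{n\sigma^2L}\right\},\tag{1.1}$$
and that rounded smoothing attains it.

For $\sigma=n^{-\alpha}$ with $\alpha$ fixed, the rates are as follows.

| Range | Optimal for LS-ECE | Optimal over all smoothings |
|---|---|---|
| $0<\alpha\le1/4$ | $(n\sigma\log n)^{-1/2}$ | $n^{-1/2}$ |
| $1/4\le\alpha<1/3$ | $(n\sigma\log n)^{-1/2}$ | $(n\sigma^2)^{-1}$ |
| $1/3<\alpha\le1$ | $(n\sigma\log n)^{-1/2}$ | $(n\sigma\log n)^{-1/2}$ |

### 1.2 Related Work

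**Smoothed calibration errors.** Błasiok and Nakkiran (2024) smooth the residuals with a kernel. Ciosek et al. (2026a) perturb the predicted probability and certify the ECE of the perturbed predictor. For a fixed sech perturbation, Ciosek et al. (2026b) obtain error $O(\log^{3/2}n/\sqrt n)$ with a bandwidth-dependent constant. They also prove an $\Omega(1/\sqrt n)$ lower bound for a second-order version of the error. To our knowledge, no earlier work determines the dependence on the noise level or optimizes over the perturbation.

**Nonsmooth functionals.** We use the strategy of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011): estimate a smooth approximation of $|\cdot|$ without bias, and prove lower bounds with two priors that are hard to distinguish. The logarithmic gain for $\ell_1$ distances on finite alphabets is due to Valiant and Valiant (2011) and Jiao, Han and Weissman (2018). From the latter we borrow the factorization $|p-q|=(\sqrt p+\sqrt q)|\sqrt p-\sqrt q|$. Our polynomial gain needs bias and variance bounds that decay away from $p=q$. Our lower bound for LS-ECE needs distributions that are calibrated *after* smoothing.

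**Rounding.** Kakade and Foster (2008) use randomized rounding of forecasts, and dithering is classical in quantization (Schuchman, 1964). Here rounding enforces an analogue of the margin condition of Mammen and Tsybakov (1999) for every data distribution.

## 2 Background

**Notation.** Let $\rho(u)=1/(1+e^{-u})$. Then $\rho'=\rho(1-\rho)\le e^{-|u|}$, $\int\rho'=1$ and $|(\log\rho')'|\le1$. We always take $0<\sigma\le1$, so $1\le L\le1/\sigma$. For a signed measure $\nu$, $\|\nu\|$ is the total mass of $|\nu|$. Constants $c,C$ and those implicit in $\lesssim,\asymp$ are absolute unless stated otherwise.

Let $Z=h(X)$ be the logit and $Y\in\{0,1\}$ the label. We write $\mu$ for the law of $(Z,Y)$, and $\mu_y=\mathbb P(Z\in\cdot\,,Y=y)$. A *smoothing* is a Markov kernel $W$ on $\mathbb R$. It replaces $Z$ by $U\sim W_Z$ without looking at $Y$. The ECE of the randomized predictor $\rho(U)$ is
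$$\Lambda_W(\mu)=\mathbb E\big|\mathbb E[Y\mid U]-\rho(U)\big|=\|G\mu\|,\qquad G\mu=(1-\rho)\cdot\mu_1W-\rho\cdot\mu_0W.$$
The map $G$ extends linearly to signed measures, with $\|G\mu\|\le\|\mu\|$. LS-ECE is the case $U=Z+\sigma R$.

The minimax error is
$$\mathfrak R_n(W)=\inf_{\widehat\Lambda}\sup_\mu\mathbb E\big|\widehat\Lambda-\Lambda_W(\mu)\big|,$$
where $\widehat\Lambda$ is a possibly randomized function of $n$ independent draws from $\mu$. It is nonincreasing in $n$. Our lower bounds also cover estimators that see the inputs and know $h$, since we may take $X=Z$.

**Definition 2.1.** A smoothing has *size $\sigma$*, written $W\in\mathcal W_\sigma$, if $\int e^{|u-z|/\sigma}\,W_z(du)\le3$ for every $z$.

This class contains additive $\mathcal N(0,\sigma^2)$ noise and every smoothing with $|U-Z|\le\sigma$. Since $|\rho(u)-\rho(z)|\le\rho'(z)(e^{|u-z|}-1)$, Jensen's inequality gives
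$$\int|\rho(u)-\rho(z)|\,W_z(du)\le(3^\sigma-1)\rho'(z)\le2\sigma\rho'(z)\qquad(W\in\mathcal W_\sigma).\tag{2.1}$$

We will use the Fock space identity of Last and Penrose (2011, Theorem 1.1). Let $\Psi$ be a square-integrable function of a Poisson process with finite intensity measure $\nu$. Let $\nabla_p$ be the difference operator that adds the point $p$. Then
$$\operatorname{Var}\Psi=\sum_{j\ge1}\frac1{j!}\int\big(\mathbb E\,\nabla_{p_1}\cdots\nabla_{p_j}\Psi\big)^2\,d\nu^{\otimes j}.\tag{2.2}$$

## 3 Rounded Logit Smoothing

Estimating $\Lambda_W$ is hard where $\mathbb E[Y\mid U=u]$ is close to $\rho(u)$, because the absolute value has a kink there. Under additive noise this can happen on a whole interval. We prevent it by forcing $\mathbb E[Y\mid U=u]$ to be a step function.

**Definition 3.1.** Let $V,V'$ be independent and uniform on $[0,1]$. *Rounded smoothing* $W^\circ$ sends $z$ to
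$$U=\frac\sigma2\left(\Big\lfloor\frac{2z}\sigma+V\Big\rfloor+\frac12-V'\right).$$
Its *cells* are the intervals $\frac\sigma2(j-\frac12,j+\frac12)$ for $j\in\mathbb Z$.

If we took $V'=V$ instead, $U-z$ would be uniform on $[-\sigma/4,\sigma/4]$ and we would recover LS-ECE. The independence of $V$ and $V'$ therefore accounts for the whole gap in the table above.

**Proposition 3.2.**

(a) $W^\circ\in\mathcal W_\sigma$. Each $W^\circ_z$ has a density that is at most $2/\sigma$ and is constant on cells.

(b) Replacing $h$ by $\tilde h$ changes $\Lambda_{W^\circ}$ by at most $(4/\sigma)\,\mathbb E|h(X)-\tilde h(X)|$.

(c) For every $\mu$, $\Lambda_{W^\circ}(\mu)$ tends to the ECE of $\rho\circ h$ as $\sigma\to0$.

*Proof.* Part (a) follows from the definition, since $|U-z|\le3\sigma/4$.

For (b), use the same $V,V'$ for both logits. The outputs differ with probability at most $(2/\sigma)\mathbb E|h(X)-\tilde h(X)|$. The measure $G\mu$ changes in norm by at most twice this probability.

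For (c), the ECE equals $\|\nu\|$ with $\nu=(1-\rho)\mu_1-\rho\mu_0$. By (2.1), $\|G\mu-\nu W^\circ\|\le\sigma/2$. We have $\|\nu W^\circ\|\le\|\nu\|$, and the weak convergence $\nu W^\circ\to\nu$ gives $\liminf\|\nu W^\circ\|\ge\|\nu\|$. ∎

## 4 Estimation of Smoothed ECE

### 4.1 Two Poisson Counts

We begin by estimating $|\lambda_1-\lambda_0|$ from independent counts $K_y\sim\mathrm{Poi}(\lambda_y)$. For $T>0$, put
$$\mathcal E_T(\lambda)=\frac1{T^2}+\frac{\sqrt{\min(\lambda_0,\lambda_1)}}{T\big(1+T|\sqrt{\lambda_1}-\sqrt{\lambda_0}|\big)^2}.$$

**Lemma 4.1.** For each $T>0$ there is a function $H:\mathbb Z_{\ge0}^2\to\mathbb R$, of at most exponential growth, with the following property. Given $\lambda_0,\lambda_1\ge0$, let $s=1$ if $\lambda_1\ge\lambda_0$ and $s=-1$ otherwise. Then $J=H(K)-s(K_1-K_0)$ satisfies
$$|\mathbb EJ|\le C\mathcal E_T(\lambda),\qquad(\mathbb EJ^2)^{1/2}\le Ce^{32T^2}\mathcal E_T(\lambda).$$

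*Proof.* Fix an even real Schwartz function $\omega$ with integral $1$ and Fourier transform supported in $[-1,1]$. It extends to an entire function with $|\omega(z)|\le C(1+|z|)^{-5}e^{|\operatorname{Im}z|}$. The convolution $F=|\cdot|*\omega$ has $F''=2\omega$, so it extends to an even entire function.

For $b\ge0$, both
$$F(b)-b=2\int_b^\infty(t-b)\omega(t)\,dt\qquad\text{and}\qquad F'(b)-1=-2\int_b^\infty\omega(t)\,dt$$
are $O((1+b)^{-3})$. Taylor's formula and $1+b\le(1+|b+z|)(1+|z|)$ then give
$$|F(b+z)-(b+z)|\le C(1+b)^{-3}e^{2|z|}\qquad(b\ge0,\ z\in\mathbb C).\tag{4.1}$$

The function $T^{-2}F(T(x+y))F(T(x-y))$ is symmetric in $x,y$ and even in each. It is therefore an entire function $A(\lambda)$ of $\lambda_1=x^2$ and $\lambda_0=y^2$. By (4.1), $|A(\lambda)|\le C_Te^{|\lambda_0|+|\lambda_1|}$. Define $H$ by
$$e^{\lambda_0+\lambda_1}A(\lambda)=\sum_kH(k)\frac{\lambda_0^{k_0}\lambda_1^{k_1}}{k_0!\,k_1!}.$$
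Then $\mathbb EH(K)=A(\lambda)$, and Cauchy's estimates give $|H(k)|\le C_T(2e)^{k_0+k_1}$.

By symmetry, assume $\lambda_1\ge\lambda_0$. Set
$$B(\lambda')=A(\lambda')-(\lambda_1'-\lambda_0'),\qquad a=T(\sqrt{\lambda_1}+\sqrt{\lambda_0}),\qquad b=T(\sqrt{\lambda_1}-\sqrt{\lambda_0}).$$
For $\zeta\in\mathbb C^2$, let $\lambda_y'=\lambda_y+\sqrt{\lambda_y}\,\zeta_y$. The principal square root satisfies $|\sqrt{\lambda_y'}-\sqrt{\lambda_y}|\le|\zeta_y|$. Hence
$$T^2B(\lambda')=F(a+z)F(b+z')-(a+z)(b+z')$$
for some $z,z'$ of modulus at most $T(|\zeta_0|+|\zeta_1|)$. Applying (4.1) to both factors and using $a=b+2T\sqrt{\lambda_0}$, we obtain
$$|B(\lambda')|\le Ce^{4T(|\zeta_0|+|\zeta_1|)}\mathcal E_T(\lambda).\tag{4.2}$$
Taking $\zeta=0$ bounds $\mathbb EJ=B(\lambda)$.

Now let $\zeta_0,\zeta_1$ be independent standard complex Gaussians, so that $\mathbb E\,\zeta_y^i\bar\zeta_y^j=j!\,\mathbf 1_{i=j}$. Expected finite differences of $J$ equal the corresponding derivatives of $B$. Thus (2.2) on a two-point space gives, in multi-index notation,
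$$\mathbb EJ^2=\sum_{j\in\mathbb Z_{\ge0}^2}\frac{\lambda^j}{j!}\big(\partial^jB(\lambda)\big)^2=\mathbb E_\zeta|B(\lambda')|^2.$$
The second claim follows from (4.2), since $8T|\zeta_y|\le32T^2+|\zeta_y|^2/2$ and $\mathbb Ee^{|\zeta_y|^2/2}=2$. ∎

### 4.2 Smoothings with Bounded Densities

Suppose that each $W_z$ has a density $k(u\mid z)$. Let $f_y$ be the density of $\mu_yW$, and put
$$f=f_0+f_1,\qquad g_1=(1-\rho)f_1,\qquad g_0=\rho f_0.$$
Then $\Lambda_W(\mu)=\int|g_1-g_0|$, and
$$\min(g_0,g_1)\le\rho g_1+(1-\rho)g_0=\rho'f.\tag{4.3}$$
For $0<\delta\le1/e$, define $\ell=\log(1/\delta)$ and
$$\varepsilon=\frac{\sqrt{\delta\rho'f}}{\big(1+|\sqrt{g_1}-\sqrt{g_0}|/\sqrt\delta\big)^2},\qquad\mathcal B(\delta)=\delta\ell+\|\varepsilon\|_{L^1}+\sigma^{1/4}\|\varepsilon\|_{L^2}.$$
The quantity $\mathcal B(\delta)$ will control our estimation error. The next lemma is where rounding helps.

**Lemma 4.2.** We always have $\mathcal B(\delta)\lesssim\sqrt\delta$. For $W=W^\circ$, we also have
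$$\mathcal B(\delta)\lesssim\sqrt{\sigma\delta}+\frac\delta\sigma\log\Big(2+\frac{\sigma^2}\delta\Big).$$

*Proof.* The first bound follows from $\varepsilon\le\sqrt{\delta\rho'f}$, Cauchy–Schwarz and $\int\rho'=\int f=1$.

For the second, fix a cell $I$. Both $f_0$ and $f_1$ are constant on $I$. Write $f_1=f\sin^2\phi_0$ and $\rho(u)=\sin^2\phi$, with both angles in $[0,\pi/2]$. Then
$$\sqrt{g_1}-\sqrt{g_0}=\sqrt f\,\sin(\phi_0-\phi),\qquad\sqrt{\rho'}\,du=2\,d\phi.$$
Consequently, whatever the mass of the cell,
$$\int_I\varepsilon\le\int_{\mathbb R}\frac{2\sqrt{\delta f}\;d\phi}{\big(1+\frac2\pi\sqrt{f/\delta}\,|\phi-\phi_0|\big)^2}\le2\pi\delta.\tag{4.4}$$

Let $\ell_1=\log(2+\sigma^2/\delta)$. Use (4.4) on the $O(\ell_1/\sigma)$ cells that meet $[-\ell_1,\ell_1]$, and Cauchy–Schwarz elsewhere. This gives
$$\|\varepsilon\|_{L^1}\lesssim\delta\ell_1/\sigma+\sqrt{\delta e^{-\ell_1}}\lesssim\delta\ell_1/\sigma.$$
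The term $\delta\ell$ obeys the same bound, because $\ell\le\ell_1+2\log(1/\sigma)$.

Finally, $\rho'$ varies by a bounded factor on each cell, so (4.4) yields
$$\|\varepsilon\|_{L^2}^2\le2\pi\delta\sum_I\sup_I\sqrt{\delta\rho'f}\lesssim\frac\delta\sigma\int\sqrt{\delta\rho'f}\le\frac{\delta^{3/2}}\sigma.$$
Hence $\sigma^{1/4}\|\varepsilon\|_{L^2}\lesssim\sigma^{-1/4}\delta^{3/4}$, which is the geometric mean of $\sqrt{\sigma\delta}$ and $\delta/\sigma$. ∎

**Theorem 4.3.** If $k(u\mid z)\le M/\sigma$ for all $u,z$, then $\mathfrak R_n(W)\lesssim(n\sigma L)^{-1/2}$, with a constant depending only on $M$. Moreover,
$$\mathfrak R_n(W^\circ)\lesssim\frac1{\sqrt n}+\frac{\log(2+n\sigma^3L)}{n\sigma^2L}.$$
The plug-in estimator $\Lambda_W(\hat\mu)$, where $\hat\mu$ is the empirical measure, satisfies both bounds with $L$ replaced by $1$.

*Proof.* Put $D=M/\sigma$, $m=n/2$, $T^2=L/128$ and $\delta=D/(mT^2)\asymp1/(n\sigma L)$. We may assume $\delta\le1/e$, since otherwise the bounds are trivial.

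We may also assume that the data form a Poisson process of intensity $m\mu$. Indeed, we can use the first $\mathrm{Poi}(m)$ observations and clip the output to $[0,1]$. We run out of observations with probability at most $2/n$.

*The estimator.* For each $u$, retain each data point $(z,y)$ independently with probability
$$q_u(z,y)=|y-\rho(u)|\,k(u\mid z)/D.$$
Note that $\int q_u(z,y)\,du\le1/D$. The numbers $K_y(u)$ of retained points with label $y\in\{0,1\}$ are independent Poisson variables with means $\lambda_y(u)=mg_y(u)/D$. Let a bar denote expectation over the retention step, given the data. Set
$$\widehat\Lambda=\frac Dm\left(\int_{|u|\le\ell}\overline{H(K(u))}\,du+\int_{|u|>\ell}\overline{K_0(u)+K_1(u)}\,du\right).$$

*Bias.* By (4.3), $(D/m)\,\mathcal E_T(\lambda(u))\le\delta+\varepsilon(u)$. By Lemma 4.1, the region $|u|\le\ell$ therefore contributes $O(\delta\ell+\|\varepsilon\|_{L^1})$ to the bias. The other region contributes $2\int_{|u|>\ell}\min(g_0,g_1)\le2\delta$.

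*Variance.* Let $J_u$ and $B_u$ be the objects $J$ and $B$ of Lemma 4.1 at $\lambda(u)$. Then
$$\widehat\Lambda=\frac1m\sum_i\tau(Z_i,Y_i)+\frac Dm\Psi,\qquad\Psi=\int_{-\ell}^\ell\bar J_u\,du,$$
for a deterministic function $\tau$ with $|\tau|\le1$. The first term has variance at most $1/m$.

For $j\ge1$ and points $p_i=(z_i,y_i)$,
$$\mathbb E\,\nabla_{p_1}\cdots\nabla_{p_j}\Psi=\int_{-\ell}^\ell\Big(\prod_{i\le j}q_u(p_i)\Big)\,\partial_{y_1}\cdots\partial_{y_j}B_u(\lambda(u))\,du.$$
Since $\int\prod_iq_u(p_i)\,du\le1/D$, Cauchy–Schwarz bounds the square of this expression by
$$\frac1D\int_{-\ell}^\ell\Big(\prod_{i\le j}q_u(p_i)\Big)\big(\partial_{y_1}\cdots\partial_{y_j}B_u(\lambda(u))\big)^2du.$$
Integrate against $(m\mu)^{\otimes j}/j!$ and sum over $j$. Applying (2.2) to both $\Psi$ and $J_u$ gives
$$\operatorname{Var}\Psi\le\frac1D\int_{-\ell}^\ell\operatorname{Var}J_u\,du.$$
As $e^{32T^2}=(e/\sigma)^{1/4}$, Lemma 4.1 bounds the standard deviation of $(D/m)\Psi$ by $C\sigma^{1/4}(\delta\sqrt\ell+\|\varepsilon\|_{L^2})$.

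The total error is thus $O(n^{-1/2}+\mathcal B(\delta))$. Both bounds follow from Lemma 4.2, because $\sqrt{\sigma\delta}\lesssim n^{-1/2}\lesssim\sqrt\delta$.

*The plug-in estimator.* Now use the original $n$ observations, and put $\delta=D/n$ and $\lambda_y=ng_y(u)/D$. We again assume $\delta\le1/e$. We have
$$\Lambda_W(\hat\mu)=\delta\int|S_u|\,du,\qquad S_u=\sum_i(2Y_i-1)q_u(Z_i,Y_i).$$
The sum $S_u$ has mean $\lambda_1-\lambda_0$ and variance at most $\lambda_0+\lambda_1$. Suppose $\lambda_1\ge\lambda_0$; the other case is symmetric. Chernoff's bound gives
$$\mathbb P(S_u\le0)\le\inf_{\theta\ge0}e^{\lambda_1(e^{-\theta}-1)+\lambda_0(e^\theta-1)}=e^{-(\sqrt{\lambda_1}-\sqrt{\lambda_0})^2}.$$
By Cauchy–Schwarz,
$$\mathbb E|S_u|-|\mathbb ES_u|=2\,\mathbb E(S_u)_-\le2\sqrt{\lambda_0+\lambda_1}\;e^{-(\sqrt{\lambda_1}-\sqrt{\lambda_0})^2/2}\lesssim\mathcal E_1(\lambda).$$
The left side is also at most $2\min(\lambda_0,\lambda_1)$. Using the first bound for $|u|\le\ell$ and the second elsewhere shows that the bias is $O(\mathcal B(\delta))$. Changing one observation changes the estimator by at most $2/n$, so the Efron–Stein inequality bounds its variance by $2/n$. Lemma 4.2 completes the proof. ∎

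**Comparison to the existing bound.** The plug-in bound $O(1/\sqrt{n\sigma})$ is the one stated by Chidambaram et al. (2024). Their proof passes through the $L^1$ error of the estimated densities. That error is not uniformly small in $\mu$, as one sees by spreading the logit over far more than $n$ distant atoms. The argument above confirms that their conclusion holds uniformly for the sigmoid link.

## 5 Lower Bounds

Every smoothing in this section satisfies $\int\rho\,dW_z\to1$ as $z\to\infty$. This is clear for additive noise and follows from (2.1) for $W\in\mathcal W_\sigma$. If $Z\equiv z$ and $\mathbb P(Y=0)=\theta$, then $\Lambda_W(\mu)\to\theta$ uniformly in $\theta$ as $z\to\infty$. Our problem is therefore at least as hard as estimating a Bernoulli mean, and
$$\mathfrak R_n(W)\gtrsim n^{-1/2}.\tag{5.1}$$

### 5.1 A General Criterion

**Lemma 5.1.** For every $N\ge3$ there are laws $\Pi_\pm$ on $\mathbb C$ such that
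$$\mathbb E_\pm|\zeta|^2\le C,\qquad\mathbb E_+|\operatorname{Re}\zeta|-\mathbb E_-|\operatorname{Re}\zeta|\ge c,$$
and, for every $x\ge0$, the mixtures $P_\pm=\mathbb E_\pm\mathrm{Poi}\big(|x+\zeta/\sqrt{8\log N}|^2\big)$ satisfy
$$\chi^2(P_+\|P_-)\le C(\log N)^2/N^2.$$

*Proof.* Take a nonzero smooth function $b\ge0$ supported in $(1,2)$. Let $\Phi(\zeta)=-\int b(t)e^{it\zeta}dt$, and let $\varphi=\operatorname{Re}\Phi$ on $\mathbb R$. Integration by parts gives
$$|\Phi(\zeta)|\le Ce^{-\operatorname{Im}\zeta}(1+|\zeta|)^{-4}\qquad(\operatorname{Im}\zeta\ge0).$$
Fourier inversion and the identity $|\theta|=\frac2\pi\int_0^\infty(1-\cos t\theta)t^{-2}dt$ give
$$\int\varphi=0,\qquad\int|\theta|\varphi(\theta)\,d\theta=2\int b(t)t^{-2}dt>0.$$
Scale $b$ so that the positive and negative parts $\varphi_\pm$ are probability densities.

Put $\tau=2\log N$ and $\gamma=\tau^{-2}\le1/2$. Let $\Pi_*$ be the law of $\theta+i\tau$, where $\theta$ has density proportional to $(1+|\theta|)^{-4}$. The laws $\Pi_\pm=(1-\gamma)\varphi_\pm+\gamma\Pi_*$ satisfy the two moment claims.

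The entire function $p_k(z)=e^{-z^2}z^{2k}/k!$ satisfies
$$|p_k(z)|=e^{2(\operatorname{Im}z)^2}\,\mathbb P\big(\mathrm{Poi}(|z|^2)=k\big).$$
We may therefore shift the contour in
$$P_+(k)-P_-(k)=(1-\gamma)\operatorname{Re}\int_{\mathbb R}\Phi(\zeta)\,p_k\big(x+\zeta/\sqrt{4\tau}\big)\,d\zeta$$
to $\mathbb R+i\tau$. This gives $|P_+(k)-P_-(k)|\le Ce^{-\tau}e^{\tau/2}P_*(k)=CP_*(k)/N$, where $P_*$ is the Poisson mixture under $\Pi_*$. Since $P_-\ge\gamma P_*$, we obtain $\chi^2(P_+\|P_-)\le C/(\gamma N^2)$. ∎

The next proposition shows that estimation is hard whenever the smoothed predictor can be nearly calibrated on many distinguishable regions.

**Proposition 5.2.** There is an absolute constant $c_0>0$ with the following property. Let $N\ge1/c_0$, and let $I_1,\dots,I_N\subset[0,\infty)$ be disjoint intervals with union $I$. Let $\bar\mu$ be a law of $(Z,Y)$, and let $\kappa_1,\dots,\kappa_N$ be probability measures on $\mathbb R$. Suppose that $0<w\le1/(2N)$ and $w\sum_j\kappa_j\le\bar\mu_0$. Put $\Delta=\sqrt{w/(n\log N)}$, and assume:

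1. $\kappa_jW(I_j^c)\le c_0$ for every $j$;
2. $|G\bar\mu|(I)\le c_0N\Delta$;
3. $\Delta\le c_0w$.

Then $\mathfrak R_n(W)\gtrsim N\Delta$.

*Proof.* The constants $c,C$ below do not depend on $c_0$, which we take sufficiently small. Put $m=4n$ and $s=(8m\log N)^{-1/2}$. Draw $\zeta_1,\dots,\zeta_N$ independently, either all from $\Pi_+$ or all from $\Pi_-$. Write $\theta_j=\operatorname{Re}\zeta_j$. Define a random nonnegative measure $\mu$ by
$$\mu_1=\bar\mu_1,\qquad\mu_0=\bar\mu_0+\sum_j\big(|\sqrt w+s\zeta_j|^2-w\big)\kappa_j.$$
We have $s\sqrt w=\Delta/\sqrt{32}$, and condition 3 gives $s^2\le c_0\Delta$. Also $\|\mu\|\ge1-Nw\ge1/2$ and $\mathbb E_\pm\|\mu\|\le1+CN\Delta\le2$.

*The priors are hard to distinguish.* Observe a Poisson process of intensity $m\mu$. It can be generated from the $N$ counts $\mathrm{Poi}(m|\sqrt w+s\zeta_j|^2)$ by a procedure that does not otherwise depend on $\zeta$. By Lemma 5.1, its laws under the two priors have $\chi^2$-divergence at most $(1+C\log^2N/N^2)^N-1$. Their total variation distance is thus at most $1/2$.

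*The functional separates them.* Let $a_j=\rho\cdot\kappa_jW$. Since $\rho\ge1/2$ on $I_j$, we have $1/4\le a_j(I_j)\le1$. Now
$$G\mu=G\bar\mu-\sum_j\big(2s\sqrt w\,\theta_j+s^2|\zeta_j|^2\big)a_j.$$
Drop the quadratic terms, restrict $G\bar\mu$ to $I^c$, and restrict each $a_j$ to $I_j$. The resulting measure has norm
$$S=|G\bar\mu|(I^c)+2s\sqrt w\sum_j|\theta_j|\,a_j(I_j).$$
Conditions 1–3 and Lemma 5.1 give
$$\mathbb E_\pm\big|\|G\mu\|-S\big|\le Cc_0N\Delta,\qquad\operatorname{Var}_\pm S\le CN\Delta^2,\qquad\mathbb E_+S-\mathbb E_-S\ge cN\Delta.$$
By the total variation bound, any statistic $\widetilde\Lambda$ of the process satisfies
$$\sum_\pm\mathbb E_\pm|\widetilde\Lambda-\mathbb E_\pm S|\ge\tfrac12(\mathbb E_+S-\mathbb E_-S).$$
Therefore
$$\sum_\pm\mathbb E_\pm\big|\widetilde\Lambda-\|G\mu\|\big|\ge\big(c/2-Cc_0-C/\sqrt N\big)N\Delta\gtrsim N\Delta.\tag{5.2}$$

*Reduction to $n$ samples.* Let $\widehat\Lambda\in[0,1]$ be an estimator with worst-case error $r$. If the process has $K\ge n$ points, apply $\widehat\Lambda$ to $n$ randomly chosen points and set $\widetilde\Lambda=(K/m)\widehat\Lambda$. Otherwise set $\widetilde\Lambda=0$.

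Given $\mu$ and $K$, the points are independent with law $\mu/\|\mu\|$. Given $\mu$, the count $K$ is Poisson with mean $m\|\mu\|\ge2n$. By homogeneity, the expected error of $\widetilde\Lambda$ for $\|G\mu\|$ is at most $\|\mu\|(r+3/\sqrt n)$. Thus (5.2) gives $\mathfrak R_n(W)+n^{-1/2}\gtrsim N\Delta$, and (5.1) absorbs the second term. ∎

### 5.2 Additive Noise

To apply Proposition 5.2 to LS-ECE, we construct a predictor that becomes calibrated once the noise is added. Constants in this subsection may depend on the law of $R$ and on an exponent $\beta\ge1$.

**Lemma 5.3.** Let $W$ add the noise $\xi=\sigma R$, where $R$ has a density. For all sufficiently small $\sigma$ there is a law $\bar\mu$ such that $\bar\mu_0$ has density at least $c$ on $[0,1]$ and $|G\bar\mu|([0,1])\le C\sigma^\beta$. If $\mathbb Ee^{a|R|}<\infty$ for some $a>0$, we can arrange that $G\bar\mu=0$.

*Proof.* Let $p$ be the density of $\xi$. The density of $G\bar\mu$ is $(1-\rho)\big(p*\bar\mu_1-e^u(p*\bar\mu_0)\big)$. It suffices to construct $\bar\mu$ with total mass of order $1$ and then normalize.

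If $R$ has an exponential moment, put $b=\mathbf 1_{[-1,2]}$ and
$$\bar\mu_0=(e^{-u}p)*b,\qquad\bar\mu_1=(e^up)*(e^ub).$$
Multiplication by $e^u$ distributes over convolution, so $e^u(p*\bar\mu_0)=p*\bar\mu_1$. The masses are bounded for small $\sigma$, and $\bar\mu_0\ge e^{-1}\mathbb P(|\xi|\le1)$ on $[0,1]$.

In general, let $\eta=\mathbb P(|\xi|>\sqrt\sigma)$, which tends to $0$ with $\sigma$. Write convolution by $p$ as $(1-\eta)(P+E)$. Here $P$ convolves with the law of $\xi$ given $|\xi|\le\sqrt\sigma$, and $E$ convolves with a measure of mass $\eta/(1-\eta)$.

Fix an integer $k\ge2\beta$. Work in the space $C_b^k$ of functions whose derivatives of orders $0,\dots,k$ are bounded and continuous. The operator $Q=\sum_{i=0}^{k-1}(1-P)^i$ has norm at most $2^k$ on this space. Moreover,
$$PQ=1-(1-P)^k,\qquad\|(1-P)^iv\|_\infty\le\sigma^{i/2}\|v^{(i)}\|_\infty\quad(i\le k).\tag{5.3}$$

Fix smooth, compactly supported cutoffs $\chi,\chi_1\ge0$, with $\chi=1$ on $[-1,2]$ and $\chi_1=1$ on the support of $\chi$. Let $\bar\mu_0$ be the standard Gaussian density, and put $g=\chi_1e^u(P+E)\bar\mu_0$. Uniformly in small $\sigma$, the function $g$ is bounded in $C_b^k$ and is at least $c$ on the support of $\chi$.

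The operator $v\mapsto E(\chi Qv)$ has norm $O(\eta)$. A Neumann series therefore solves
$$v+E(\chi Qv)=g,\qquad\|v-g\|_{C_b^k}=O(\eta).$$
By (5.3), $\|Qv-g\|_\infty\to0$ as $\sigma\to0$. Hence $\bar\mu_1=\chi Qv$ is nonnegative and has bounded mass. On $[0,1]$ we have $P\bar\mu_1=PQv$, and so
$$(P+E)\bar\mu_1=g-(1-P)^kv=e^u(P+E)\bar\mu_0+O(\sigma^{k/2}).\qquad∎$$

**Theorem 5.4.** Let $W$ add the noise $\sigma R$, where $R$ has a bounded density. For every $\beta\ge1$, all $\sigma\in(0,1]$ and all $1\le n\le\sigma^{-\beta}$,
$$\mathfrak R_n(W)\asymp\min\left\{1,\frac1{\sqrt{n\sigma\log(e/\sigma)}}\right\}.$$
If $\mathbb Ee^{a|R|}<\infty$ for some $a>0$, this holds for all $n\ge1$, with constants depending only on the law of $R$.

*Proof.* The upper bound is Theorem 4.3. For the lower bound, (5.1) lets us assume that $\sigma$ is small.

Choose $d\ge2$ with $\mathbb P(|R|\ge(d-1)/2)\le c_0$. Take $N=\lfloor1/(d\sigma)\rfloor$ disjoint intervals $I_j\subset[0,1]$ of length $d\sigma$. Let $\kappa_j$ be uniform on the central subinterval of $I_j$ of length $\sigma$. This gives condition 1 of Proposition 5.2.

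Take $\bar\mu$ from Lemma 5.3 and $w=c\sigma$, with $c$ small enough that $w\sum_j\kappa_j\le\bar\mu_0$ and $Nw\le1/2$. Then
$$N\Delta\asymp(n\sigma L)^{-1/2}\ge n^{-1/2},\qquad(w/\Delta)^2\asymp n\sigma L.$$
Condition 2 holds either because $G\bar\mu=0$, or because $\sigma^\beta\le\sigma^{\beta/2}n^{-1/2}$ and $\sigma$ is small. Condition 3 holds when $n\sigma L\ge C_1$ for a large constant $C_1$. The proposition proves the claim in that range.

For smaller $n$, compare with $n_1=\lceil C_1/(\sigma L)\rceil$, which is at most $1/\sigma$ for small $\sigma$. Monotonicity gives $\mathfrak R_n(W)\ge\mathfrak R_{n_1}(W)\gtrsim1$. ∎

In particular, LS-ECE can be estimated consistently and uniformly over distributions if and only if $n\sigma\log n\to\infty$. The bound of Chidambaram et al. requires $n\sigma\to\infty$.

### 5.3 Arbitrary Smoothings

For a general smoothing we can only guarantee calibration up to the error in (2.1). We therefore give each region so little mass that its sampling uncertainty exceeds this error.

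**Theorem 5.5.** For all $n\ge1$ and $\sigma\in(0,1]$, with $\psi$ as in (1.1) and with absolute constants,
$$\inf_{W\in\mathcal W_\sigma}\mathfrak R_n(W)\ \asymp\ \mathfrak R_n(W^\circ)\ \asymp\ \psi(n,\sigma).$$

*Proof.* The upper bound follows from Proposition 3.2(a) and Theorem 4.3. Fix $W\in\mathcal W_\sigma$, and put $t=n\sigma^3L$ and $\ell=\log(2+t)$.

If $\sigma$ is bounded below, then $\psi\lesssim n^{-1/2}$. The same holds if $n\sigma^4\ge1$, because $\ell\le\log(2+n\sigma^4)+2L$. By (5.1), we may therefore assume that $\sigma$ is small and $n\le\sigma^{-4}$. By monotonicity, as in Theorem 5.4, we may also assume $n\sigma L\ge C_1$.

Choose $d$ with $3e^{-d/2}\le c_0$. For a small constant $c_1$, set
$$N=\Big\lfloor\frac\ell{d\sigma}\Big\rfloor,\qquad z_j=jd\sigma\quad(1\le j\le N),\qquad w=\frac{c_1\sigma}{2+t}.$$
Since $\log2\le\ell\le3L$, we have $L/2\le\log N\le2L$ for small $\sigma$. Let $\kappa_j$ be the point mass at $z_j$, and let $I_j$ be the open interval of length $d\sigma$ centered at $z_j$. Markov's inequality gives condition 1 of Proposition 5.2.

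At each $z_j$, let $\bar\mu$ put mass $w$ on label $0$ and mass $we^{z_j}$ on label $1$. The total mass used is at most
$$2w\sum_je^{z_j}\le\frac{4we^\ell}{d\sigma}=\frac{4c_1}d\le\frac12.$$
The contribution of $z_j$ to $G\bar\mu$ is the measure
$$w(1+e^{z_j})\big(\rho(z_j)-\rho(u)\big)\,W_{z_j}(du),$$
whose norm is at most $2\sigma w$ by (2.1). Put all remaining mass on label $1$, at a logit so large that its contribution has norm at most $\sigma w$. Then $\|G\bar\mu\|\le3N\sigma w$.

The ratio $(w/\Delta)^2=nw\log N$ is within a factor $2$ of $c_1\sigma^{-2}t/(2+t)$. Hence
$$\frac{c_1}6\min\{n\sigma L,\sigma^{-2}\}\le\Big(\frac w\Delta\Big)^2\le\frac{2c_1}{\sigma^2}.$$
The right inequality gives condition 2 once $3\sqrt{2c_1}\le c_0$. The left inequality then gives condition 3, provided $C_1$ is large and $\sigma$ is small. Proposition 5.2 yields
$$\mathfrak R_n(W)\gtrsim N\Delta\asymp\frac{\log(2+t)}{\sqrt{2+t}}\cdot\frac1{\sqrt{n\sigma L}}.$$
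This has order $(n\sigma L)^{-1/2}$ when $t\le1$, and order $\log(2+t)/(n\sigma^2L)$ when $t\ge1$. Together with (5.1), it proves the theorem. ∎

**Corollary 5.6.** As $n\to\infty$, there are smoothings of size $\sigma_n$ whose ECE can be estimated with worst-case error $O(n^{-1/2})$ if and only if $\sigma_n\gtrsim n^{-1/4}$.

*Proof.* With $x=n\sigma^4$,
$$\sqrt n\,\psi=1+\min\left\{\sqrt n,\ \frac1{\sqrt{\sigma L}},\ \frac{\log(2+xL/\sigma)}{L\sqrt x}\right\}.$$
The last entry is bounded when $x\gtrsim1$. If $x\to0$ along a subsequence, then $\sigma\to0$ and the first two entries diverge. The last also diverges, since it is $\gtrsim x^{-1/2}$ when $x\ge\sqrt\sigma$ and $\gtrsim\sigma^{-1/4}/L$ otherwise. ∎

**Remark 5.7.** Allowing heavier tails can gain at most one logarithm. Suppose only that $\int|u-z|\,W_z(du)\le\sigma$ for every $z$. Run the proof of Theorem 5.5 with $\ell=1$ and $d=2/c_0$. Use $|\rho(u)-\rho(z)|\le|u-z|/4$ in place of (2.1). This gives the lower bound (1.1) with the numerator $\log(2+n\sigma^3L)$ replaced by $1$.

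## 6 Conclusion

For Gaussian or uniform noise, the $O(1/\sqrt{n\sigma})$ bound for LS-ECE can be improved by a factor $\sqrt{\log(e/\sigma)}$ and no further. Rounding the logit before adding noise preserves continuity and gives a polynomial improvement when $\sigma=n^{-\alpha}$ with $0<\alpha<1/3$. No smoothing of the same size improves on it by more than a constant factor.

These rates concern the ECE of the randomized predictor, which is the relevant quantity when that predictor is deployed. They do not give a rate for the ECE of the original predictor. We have not optimized constants, and we leave an empirical comparison of the two smoothings to future work.
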